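# Generalized Spatial GARCH Models with Unbounded Errors: A Sharp Threshold for Symmetric Lattice Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In spatial GARCH models, neighbouring locations raise each other's volatility instantaneously. Otto and Schmid (2021) defined a general class of such models and proved existence by a contraction argument, which calls for bounded errors in the additive case. We determine how far this restriction can be relaxed. We consider i.i.d. errors on $\mathbb Z^d$ and symmetric, translation-invariant, finite-range weights that link nearest neighbours. For a positive GARCH coefficient and monotone, at most linear feedback, the process exists if and only if its finite-domain versions have a logarithmic moment of order $d$, except possibly at one value of the ARCH coefficient $\rho$. For Gaussian errors and an additive variance equation, the critical growth of a continuous, non-decreasing news impact function is $x/\log\log x$. If the function has this form for large $x$, the process exists if and only if $\rho<\rho_c$, where $\rho_c$ is given by a quadratic programme. In the ARCH case, $\rho_c=2$ for Rook contiguity in every dimension and $\rho_c=8/3$ for Queen contiguity in the plane. With growth $x/\log x$, the Gaussian process exists for every $\rho$ and has a finite, explicit tail exponent.

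## 1 Introduction

For the time-series GARCH models of Engle (1982) and Bollerslev (1986), the exact region of strict stationarity is known (Nelson 1990; Bougerol and Picard 1992), and Gaussian errors cause no difficulty. The spatial case is different, because a large error can return to its own location through the neighbours. Otto, Schmid and Garthoff (2018) therefore used directional weights or bounded errors. Otto and Schmid (2021) introduced a framework with a general link function $f$ and a general news impact function $\gamma$. They obtained a solution from Banach's fixed-point theorem and noted that their Lipschitz condition needs bounded errors in order to hold uniformly in the number of locations. Contraction is also the basis of the theory of non-causal random fields of Doukhan and Truquet (2007). Logarithmic specifications avoid the problem by giving up additive dynamics (see the review by Otto et al. 2023). For linear spatial ARMA equations, Drapatz (2016) obtained necessary and sufficient conditions involving logarithmic moments. We know of no sharp condition for the non-linear framework with mutual weights and unbounded errors.

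In this paper, we derive such conditions for symmetric lattice weights. For a positive GARCH coefficient and monotone, at most linear feedback, Theorem 1 identifies the critical ARCH coefficient for every error distribution. Theorem 3 treats Gaussian errors and $f(x)=x$. It shows that dividing the usual GARCH term by an iterated logarithm is enough to remove the boundedness assumption, and that no damping of smaller order is enough. We find the exact constant and settle the critical case.

For modelling, the results provide stationary, non-directional processes with untruncated Gaussian errors and heavy-tailed observations. They also show that solvability on every finite domain is a weak guarantee. In our critical example, each finite model has a solution, but the volatility at every location diverges as the domain grows.

Section 2 contains the general criterion, uniqueness and first examples. Section 3 deals with Gaussian errors, and Section 4 lists what remains open. The theorems are proved in the Appendix.

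## 2 Spatial GARCH-Type Models on the Lattice

Let $d\ge1$, let $|\cdot|$ be the $\ell^1$-norm on $\mathbb Z^d$, and put $\Lambda_n=\{-n,\dots,n\}^d$. On a domain $D\subseteq\mathbb Z^d$, the parametric model of Otto and Schmid (2021) is $Y_i=\sqrt{h_i}\,\varepsilon_i$ with

$$f(h_i)=\alpha+\rho\sum_{j\in D}w_1(j-i)\,\gamma(Y_j^2)+\lambda\sum_{j\in D}w_2(j-i)\,f(h_j),\qquad i\in D. \tag{1}$$

A *solution* is a family of finite positive numbers satisfying (1). We write $\mathbf W_v=(w_v(j-i))_{i,j}$ for $v=1,2$. The weights are not re-standardized at the boundary of $D$. Two assumptions hold throughout.

**(A1)** The errors $\varepsilon_i$ are i.i.d., $\alpha>0$, $\rho>0$ and $0\le\lambda<1$. Each $w_v$ is non-negative, finitely supported and sums to one. Moreover, $w_v(0)=0$, $w_v(-j)=w_v(j)$, and $w_v(j)\ge w_*>0$ for $|j|=1$.

**(A2)** The function $f$ is an increasing bijection of $(0,\infty)$, and $\gamma:[0,\infty)\to[0,\infty)$ is continuous and non-decreasing.

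Where stated, we also require the feedback to be at most linear, in the following sense.

**(A3)** For every $t\ge0$, the ratio $\gamma(tx)/f(x)$ is non-increasing in $x>0$.

### 2.1 General Criterion

Put $\psi_j(x)=\gamma(\varepsilon_j^2f^{-1}(x))$. In the variables $x_i=f(h_i)$, equation (1) reads $x=T_Dx$, where

$$(T_Dx)_i=\alpha+\sum_{j\in D}\{\rho\,w_1(j-i)\,\psi_j(x_j)+\lambda\,w_2(j-i)\,x_j\}.$$

The operator $T_D$ is monotone, so its iterates started from $x\equiv\alpha$ increase to a limit $F^D\in[\alpha,\infty]^D$. If this limit is finite, it is a solution. It lies below every *supersolution*, that is, every positive $x$ with $x\ge T_Dx$. It is non-decreasing in $D$ and in $\rho$. Each iterate at a given site involves only finitely many sites, so $F^D$ increases to $F:=F^{\mathbb Z^d}$ as $D$ increases to $\mathbb Z^d$.

We call the process *well-defined* if $F$ is almost surely finite at all sites, and then we set $h_i=f^{-1}(F_i)$. The field $F$ is a shift-equivariant function of the errors. Hence a well-defined process is strictly stationary and ergodic. If the process is not well-defined, then by ergodicity there is almost surely no solution on $\mathbb Z^d$, stationary or otherwise.

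**Theorem 1.** *Suppose that (A1)–(A3) hold and that $\lambda>0$. Consider the condition*

$$E\big(\log^+F_0^{\Lambda_n}\big)^d<\infty\qquad\text{for every }n. \tag{2}$$

*a) If the process is well-defined at $\rho$, then (2) holds at $\rho$.*

*b) If (2) holds at some $\rho'>\rho$, then the process is well-defined at $\rho$.*

Thus the critical ARCH coefficient is the supremum of all $\rho$ that satisfy (2), taken as zero if there are none. No uniformity in $n$ is required in (2).

The step from $\rho'$ to $\rho$ cannot be omitted. If $f(x)=\gamma(x)=x$, $\varepsilon_i^2\equiv1$ and $\rho+\lambda=1$, then (2) holds but $F\equiv\infty$. The theorem also fails for directional weights. A Gaussian time-series GARCH process has all moments on finite intervals, even when it violates the condition of Nelson (1990).

### 2.2 Properties of the Solution

A slightly higher moment gives uniqueness without a contraction.

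**Theorem 2.** *Suppose that (A1)–(A3) hold and that $\lambda>0$. Let (2) hold at some $\rho'>\rho$ with an exponent $p>d$ in place of $d$. Then, almost surely, $F$ is the only solution on $\mathbb Z^d$ with $\log F_i=o(|i|)$. It is also the only strictly stationary solution.*

### 2.3 Examples

**Example 1 (spGARCH process).** Let $f(x)=\gamma(x)=x$ and $b=\operatorname{ess\,sup}\varepsilon_0^2$. If $\rho b+\lambda<1$, the constant $\alpha/(1-\rho b-\lambda)$ is a supersolution.

If $\rho b+\lambda>1$, choose $b'<b$ with $\rho b'+\lambda>1$. On a large cube, the symmetric matrix $\rho b'\mathbf W_1+\lambda\mathbf W_2$ has spectral radius above one, as the constant test vector shows. Almost surely, $\varepsilon_i^2\ge b'$ throughout some translate of this cube. There a solution would satisfy $h>(\rho b'\mathbf W_1+\lambda\mathbf W_2)h$, which is impossible.

Apart from the boundary case, the uniform norm condition of Otto and Schmid (2021) therefore cannot be improved for linear $\gamma$.

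**Example 2 (Logarithmic damping).** Let $\lambda>0$, $f(x)=x$ and $\gamma(x)=x/\log(e+x)$. Then the process is well-defined for every $\rho$ if $E\varepsilon_0^{2d}<\infty$, and for no $\rho$ otherwise. In the plane, the exact requirement is a finite fourth moment.

To see this, let $V=\max(1,\max_{i\in\Lambda_n}\varepsilon_i^2)$. A constant $M$ is a supersolution on $\Lambda_n$ if $M\ge2\alpha/(1-\lambda)$ and $\log M\ge2\rho V/(1-\lambda)$. Hence $\log^+F_0^{\Lambda_n}\le CV$.

Conversely, using (1) at the origin and at one neighbour shows that $x=F_0^{\Lambda_1}$ satisfies $x\ge\lambda\rho w_*^2\gamma(\varepsilon_0^2x)$. Therefore $\log^+x\ge\lambda\rho w_*^2\varepsilon_0^2-\log(e+\varepsilon_0^2)$. So (2) is equivalent to $E\varepsilon_0^{2d}<\infty$, and Theorem 1 applies.

## 3 Gaussian Errors

In this section, $f(x)=x$ and the errors are standard normal. The ARCH case $\lambda=0$ is included. Write

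$$\mathbf K=\sum_{n\ge0}\lambda^n\mathbf W_2^n\mathbf W_1=(k(j-i))_{i,j}.$$

The kernel $k$ is symmetric, decays exponentially and sums to $1/(1-\lambda)$. Define

$$\kappa=\sup_{\mathbf p}\ \mathbf p'\mathbf K\mathbf p,\qquad \rho_c=\frac1{2d\kappa}, \tag{3}$$

where $\mathbf p$ ranges over the finitely supported probability vectors on $\mathbb Z^d$.

### 3.1 Critical Growth and Tail Behaviour

**Theorem 3.** *Suppose that (A1) and (A2) hold with $f(x)=x$ and standard normal errors.*

*a) If*
$$\limsup_{x\to\infty}\ \rho\,\gamma(x)\,\frac{\log\log x}{x}<\rho_c,$$
*then the process is well-defined. If, in addition, $\gamma(x)/x$ is non-increasing, then $h$ is almost surely the only solution with $\log h_i=o(|i|)$, and for $\lambda>0$ it is the only strictly stationary solution.*

*b) If $\rho\,\gamma(x)\ge\rho_c\,x/\log\log x$ for all large $x$, then almost surely there is no solution on $\mathbb Z^d$, and $F_i^{\Lambda_n}\to\infty$ at every site $i$.*

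In particular, consider

$$\gamma(x)=x\quad(x\le e^e),\qquad\gamma(x)=\frac{x}{\log\log x}\quad(x>e^e).$$

Large constants are supersolutions on finite domains, so every finite model has a solution for every $\rho$. On $\mathbb Z^d$, a solution exists **if and only if $\rho<\rho_c$**.

The threshold has a simple heuristic explanation. A small cluster of large errors produces a feedback gain of $\rho t$ with probability about $e^{-t/(2\kappa)}$. The volatility then rises until $\log\log h\approx\rho t$, and it is felt over a distance of about $\log h\approx e^{\rho t}$. Such clusters cover the lattice when $d\rho$ exceeds $1/(2\kappa)$.

The same constant determines the tails.

**Theorem 4.** *Suppose that (A1) and (A2) hold with $f(x)=x$ and standard normal errors. Put $\tau=1/(2\kappa\rho)$ and let $x\to\infty$.*

*a) If $\gamma(x)\sim x/\log\log x$ and $\rho<\rho_c$, then $P(h_0>x)=(\log x)^{d-\tau+o(1)}$.*

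*b) If $\gamma(x)\sim x/\log x$, then the process is well-defined for every $\rho$, and $P(h_0>x)=x^{-\tau+o(1)}$.*

*Both formulas also hold for $Y_0^2$ in place of $h_0$.*

In case b), $E|Y_0|^q$ is finite for $0<q<2\tau$ and infinite for $q>2\tau$. As in time-series GARCH models, Gaussian errors thus generate observations with only finitely many moments.

### 3.2 Choice of Weight Matrices

If a finite graph has adjacency matrix $\mathbf J$ and clique number $\omega$, the maximum of $\mathbf p'\mathbf J\mathbf p$ over probability vectors is $1-1/\omega$ (Motzkin and Straus 1965). Ganguly and Nam (2022) used this theorem for eigenvalue large deviations in graphs with Gaussian edge weights. Here it gives $\rho_c$ in closed form.

**Example 3 (Contiguity weights, $\lambda=0$).** If $w_1$ gives weight $1/\nu$ to each of $\nu$ neighbours, then

$$\kappa=\frac{1-1/\omega}{\nu},\qquad\rho_c=\frac{\nu\,\omega}{2d(\omega-1)}.$$

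Rook contiguity has $\nu=2d$ and $\omega=2$, so $\rho_c=2$ in every dimension. Queen contiguity in the plane has $\nu=8$ and $\omega=4$, so $\rho_c=8/3$.

**Example 4 (Rook contiguity, $\lambda>0$).** Let $w_1=w_2=w$ be the Rook weights. Since $k=w+\lambda\,w*k$, we have $k(j)\le\lambda\max k$ whenever $|j|\ne1$. Hence $k$ attains its maximum $k_1$ at the unit vectors, and $k(0)=\lambda k_1$. It follows that

$$\mathbf p'\mathbf K\mathbf p\le k_1\{\lambda+(1-\lambda)\,\mathbf p'\mathbf J\mathbf p\}\le(1+\lambda)k_1/2,$$

with equality for equal masses at two adjacent sites. Moreover, $\lambda^2k_1=\sum_{n\ge1}\lambda^nw^{*n}(0)$. In the plane, the odd terms vanish and $w^{*2n}(0)=16^{-n}\binom{2n}{n}^2$. This gives

$$\rho_c=\frac{\lambda^2}{2(1+\lambda)\{\frac2\pi\mathcal K(\lambda)-1\}},\qquad\mathcal K(\lambda)=\int_0^{\pi/2}\frac{d\theta}{\sqrt{1-\lambda^2\sin^2\theta}}.$$

For instance, $\rho_c\approx0.82$ at $\lambda=0.7$.

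## 4 Discussion and Conclusions

For symmetric lattice weights, bounded errors are indispensable in the linear spGARCH model, but not in the general framework of Otto and Schmid (2021). Under the assumptions of Theorem 1, they can be replaced by a logarithmic moment condition that is exact away from one critical value. For Gaussian errors and $f(x)=x$, the limit of the improvement is $\rho\gamma(x)=\rho_c\,x/\log\log x$, and this limit is not attained.

Several questions remain open. Theorem 1 and uniqueness among all stationary solutions are proved only for $\lambda>0$. Theorem 4 identifies exponents but does not establish regular variation. We have not treated asymmetric weights, irregular spatial units or parameter estimation in the damped models.

## 5 Appendix

### Proofs

Several techniques below are borrowed. Lemma 1 combines the exponential weights of Combes and Thomas (1973) with a localization of the top eigenvalue, as used for the parabolic Anderson model by Gärtner and König (2000). The Borel–Cantelli mechanism for non-existence is that of Gärtner and Molchan (1990). Lemma 2 combines a ratio argument for sublinear operators (Krasnosel'skii 1964) with greedy lattice animals, in the manner of Gouéré and Marchand (2008).

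The letters $c,C$ denote positive, non-random constants that may change from line to line. Let $R$ be the largest $|j|$ in the supports of $w_1$ and $w_2$. An *$m$-cube* is a translate of $\{0,\dots,m-1\}^d$. Products of sequences are taken coordinatewise.

For a finite set $B$ and numbers $a_j\ge0$, let $r_B(a)$ be the largest eigenvalue of $(\sqrt{a_i}\,k(j-i)\sqrt{a_j})_{i,j\in B}$. It equals the spectral radius of $(k(j-i)a_j)_{i,j\in B}$. Recall that a non-negative matrix $\mathbf M$ with $\mathbf Mx\le x$ for some positive vector $x$ has spectral radius at most one. The radius is below one if all coordinate inequalities are strict.

Every solution $x_i=f(h_i)$ on $\mathbb Z^d$ satisfies

$$x_i\ge\lambda w_*x_j\quad\text{and}\quad x_i\ge\rho w_*\gamma(Y_j^2)\qquad\text{for }|i-j|=1. \tag{4}$$

**Lemma 1.** *For every $\delta\in(0,1)$ there are $m\in\mathbb N$, $\mu>0$ and $C$ with the following property. Let $a_j,b_j\ge0$ satisfy $\psi_j(x)\le b_j+a_jx$ for all $j$ and all $x>0$, and let*

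$$\rho\Big\{r_B(a)+\delta\max_{j\in B}a_j\Big\}\le1-\delta\qquad\text{for every }m\text{-cube }B. \tag{5}$$

*Then $F_i\le C\max\{1,\sup_je^{-\mu|j-i|}b_j\}$ for all $i$.*

*Proof.* Put
$$\tilde k(j)=e^{2\mu|j|}k(j),\qquad k_m(j)=k(j)\prod_{l=1}^d(1-|j_l|/m)^+,$$
and let $\tilde{\mathbf K}$ and $\mathbf K_m$ be the corresponding convolution operators on $\ell^2(\mathbb Z^d)$. By dominated convergence, we can choose $\mu$ small and $m$ large such that $\sum_j(\tilde k(j)-k_m(j))\le\delta$. Then $\|\tilde{\mathbf K}-\mathbf K_m\|\le\delta$.

Let $\mathbf U=\operatorname{diag}(\sqrt{a_j})$. By (5), $\rho\|\mathbf U\|^2\le1/\delta$. Exactly $\prod_l(m-|j_l-i_l|)^+$ of the $m$-cubes contain both $i$ and $j$. For $u\in\ell^2$ and $u_B=u1_B$, we therefore get

$$\langle\mathbf Uu,\tilde{\mathbf K}\mathbf Uu\rangle\le m^{-d}\sum_B\big\{\langle\mathbf Uu_B,\mathbf K\mathbf Uu_B\rangle+\delta\|\mathbf Uu_B\|^2\big\}\le\frac{1-\delta}{\rho}\,\|u\|^2.$$

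The operator $\mathbf U\tilde{\mathbf K}\mathbf U$ is symmetric with non-negative entries, so $\rho\|\mathbf U\tilde{\mathbf K}\mathbf U\|\le1-\delta$.

Fix $i$ and a finite $D\ni i$. Let $x$ be one of the iterates defining $F^D$, extended by zero outside $D$. Since $x\le T_Dx$ on $D$, we have $x\le\alpha+\rho\mathbf W_1(b1_D+ax)+\lambda\mathbf W_2x$ on $\mathbb Z^d$. All these sequences are bounded, and iteration gives
$$x\le\frac{\alpha}{1-\lambda}+\rho\mathbf K(b1_D+ax).$$

Let $\varphi_j=e^{-2\mu|j-i|}$ and $y=\varphi x$. Since $\varphi_l\,k(j-l)\le\tilde k(j-l)\,\varphi_j$, it follows that

$$y\le s+\rho\tilde{\mathbf K}\mathbf U^2y,\qquad s=\frac{\alpha\varphi}{1-\lambda}+\rho\tilde{\mathbf K}(\varphi b1_D).$$

Multiplying by $\mathbf U$ and taking norms yields $\|\mathbf Uy\|\le\|\mathbf U\|\|s\|/\delta$. Hence
$$x_i\le\|y\|\le(1+\delta^{-2}\|\tilde{\mathbf K}\|)\,\|s\|\le C\max\{1,\sup_je^{-\mu|j-i|}b_j\}.$$
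This bound depends neither on the iterate nor on $D$. ∎

We call a field of finite variables $X_j\ge0$ an *envelope* if $X_j$ is a fixed measurable function of the errors in $j+\Lambda_N$, for some $N$, and if there are constants $\mu>0$ and $C_0$ with

$$\log F_i\le C_0+\sup_j\,(X_j-\mu|j-i|)\qquad\text{for all }i. \tag{6}$$

**Lemma 2.** *Let $X$ be an envelope.*

*a) If $EX_0^d<\infty$, then almost surely $F$ is finite and $\log F_i=o(|i|)$.*

*b) If (A3) holds and $EX_0^p<\infty$ for some $p>d$, then almost surely no other solution has this growth. For $\lambda>0$, there is no other strictly stationary solution.*

*Proof.* a) The Borel–Cantelli lemma gives $X_j=o(|j|)$ almost surely. The claim follows from (6) and $F_i\ge\alpha$.

b) We use the following theorem of Cox et al. (1993). Let $\xi_j\ge0$ be i.i.d. on $\mathbb Z^d$ with $E\xi_0^d(\log^+\xi_0)^{d+\eta}<\infty$ for some $\eta>0$. Then there is a constant $C$ such that, almost surely for all large $n$, every connected set of at most $n$ sites containing $0$ has total weight at most $Cn$. For $d=1$, this follows from the strong law of large numbers.

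Choose $s>1$ with $p/s>d$. The field $(X_j^s)$ splits into finitely many i.i.d. families, and each can be completed to an i.i.d. field on $\mathbb Z^d$. Hence the conclusion of the theorem holds for the weights $X_j^s$. Put $Z_j=X_j1\{X_j>u\}\le u^{1-s}X_j^s$. We can fix $u\ge1$ so large that, almost surely, every nearest-neighbour path $\pi$ from $0$ with a sufficiently large number $\ell$ of steps satisfies

$$(R+2/\mu)\sum_{j\in\pi}Z_j\le\ell/2. \tag{7}$$

Here each visited site is counted once.

*Step 1: long paths meet many sites of bounded volatility.* Call $i$ *bad* if there is a site $j$ with $Z_j>0$ and $\mu|j-i|\le Z_j$, and let $\sigma(i)$ be such a site. Otherwise call $i$ *good* and put $\sigma(i)=i$. By (6), $F_i\le M:=e^{C_0+u}$ at good sites.

Consider a sequence $0=i_0,\dots,i_T$ with steps of length at most $R$ and $|i_T|\ge n$. Suppose it visits $g$ distinct good sites. Erasing loops from $\sigma(i_0),\dots,\sigma(i_T)$ leaves distinct sites $j_1,\dots,j_q$. Each is a good site of the sequence or has $Z_{j_l}>1$, so $q\le g+\sum_lZ_{j_l}$. Also, $|j_{l+1}-j_l|\le R+(Z_{j_l}+Z_{j_{l+1}})/\mu$.

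Join $0,j_1,\dots,j_q,i_T$ by shortest nearest-neighbour paths. The total length $\ell$ is at least $n$. For large $n$, (7) gives
$$\ell\le Rq+\frac2\mu\sum_lZ_{j_l}\le Rg+\ell/2.$$
Thus $g\ge n/(2R)$. Almost surely, the same statement holds for every starting point.

*Step 2: any other solution grows exponentially.* Let $F'$ be a solution and put $v_i=F_i'/F_i-1\ge0$. By (A3), $\psi_j(F_j')-\psi_j(F_j)\le v_j\psi_j(F_j)$. Subtracting the equations for $F'$ and $F$ gives
$$v_iF_i\le(F_i-\alpha)\max_{|j-i|\le R}v_j.$$
So if $v_i>0$, some $j$ within distance $R$ has $v_j\ge(1+\alpha/F_i)v_i$.

If $F'\ne F$, repeating this step produces an infinite sequence of distinct sites. Along it, $v$ increases, and it gains a factor of at least $1+\alpha/M$ at each good site. By Step 1, $\max_{|i|\le n}F_i'\ge e^{cn}$ for all large $n$.

*Step 3: stationary solutions.* Let $\lambda>0$, and let $\theta_n$ be the proportion of sites in $\Lambda_{2n}$ with $F_i'>n$. On $\{F'\ne F\}$, Step 2 and (4) show that, for all large $n$, $F'>n$ on a ball in $\Lambda_{2n}$ whose radius is proportional to $n$. Hence $\liminf\theta_n>0$ on this event. If $F'$ is stationary, then $E\theta_n=P(F_0'>n)\to0$, and Fatou's lemma gives $P(F'\neq F)=0$. ∎

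**Proof of Theorems 1 and 2.** Suppose that the process is well-defined. By (4),
$$\log^+F_z^{z+\Lambda_n}\le\log^+F_z\le\log^+F_0+|z|\log\frac1{\lambda w_*}.$$
The variables on the left are i.i.d. for $z\in(2n+1)\mathbb Z^d$, and almost surely only finitely many exceed $C|z|$. By the second Borel–Cantelli lemma, $\sum_zP(\log^+F_0^{\Lambda_n}>C|z|)<\infty$. This is equivalent to the finiteness of the moment in (2) and proves Theorem 1a).

Now let (2) hold at $\rho'$, and fix $\rho''\in(\rho,\rho')$. Since $k(0)\ge\lambda w_*^2>0$, there is a $\delta\in(0,1)$ with
$$(\rho/\rho'')\,(1+\delta/k(0))\le1-\delta.$$
Take $m$ from Lemma 1 and let $B_0=\{0,\dots,m-1\}^d$. Define $\mathbf K^D$ like $\mathbf K$, but with both weight matrices restricted to $D$. Its entries increase to those of $\mathbf K$ as $D$ increases to $\mathbb Z^d$. Hence there is an $n\ge m$ with
$$\rho'K^{\Lambda_n}_{ij}\ge\rho''k(j-i)\qquad\text{for all }i,j\in B_0.$$

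Let $M_j=F_j^{j+\Lambda_{2n}}$, computed with the coefficient $\rho'$. By (2), $M_j$ is almost surely finite. Put $b_j=\psi_j(M_j)$ and $a_j=b_j/M_j$. Then $\psi_j(x)\le b_j+a_jx$, by monotonicity for $x\le M_j$ and by (A3) for $x\ge M_j$.

To check (5), let $B=z+B_0$, and let $H=F^{z+\Lambda_n}$, again computed with $\rho'$. Then $H_j\le M_j$ on $z+\Lambda_n$. So $H$ is a solution there, and (A3) gives $\psi_j(H_j)\ge a_jH_j$. Consequently, for $i\in B$,
$$H_i\ge\rho'\sum_{j\in z+\Lambda_n}K_{ij}^{z+\Lambda_n}\psi_j(H_j)\ge\rho''\sum_{j\in B}k(j-i)\,a_jH_j.$$
It follows that $r_B(a)\le1/\rho''$. The diagonal entries give $k(0)a_j\le r_B(a)$ for $j\in B$. Thus (5) holds, and $b_j\le M_j/(\rho''k(0))$.

By Lemma 1, $X_j=\log^+M_j$ is an envelope. Theorem 1b) follows from Lemma 2a), and Theorem 2 from Lemma 2b). ∎

From now on, $f(x)=x$ and the errors are standard normal. The letter $L$ denotes a non-decreasing, unbounded function, defined for large arguments.

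**Lemma 3.** *Let $\gamma(x)\le x/L(\log x)$ for all large $x$. For every $\beta\in(0,1/(2\kappa\rho))$, there is an envelope with $P(X_0>u)\le Ce^{-\beta L(u)}$ for all large integers $u$.*

*Proof.* By (3) and the Cauchy–Schwarz inequality, every unit vector $v$ on $B$ satisfies
$$\sum_{i,j\in B}v_i\sqrt{a_i}\,k(j-i)\sqrt{a_j}\,v_j\le\kappa\Big(\sum_{j\in B}\sqrt{a_j}\,|v_j|\Big)^2\le\kappa\sum_{j\in B}a_j.$$
So (5) holds if $\rho(\kappa+\delta)\sum_{j\in B}a_j\le1-\delta$ for every $m$-cube $B$.

Choose $\delta$ such that $\beta<(1-\delta)/\{2\rho(\kappa+\delta)\}$, take $m$ from Lemma 1, and put $V_j=\sum_{i\in j+\Lambda_m}\varepsilon_i^2$. Fix an integer $u_0\ge1$ with $L(u_0)\ge1$ such that the bound on $\gamma$ holds for $x\ge e^{u_0}$. Define
$$X_j=\min\{u\in\mathbb N:\ u\ge u_0,\ (1-\delta)L(u)\ge\rho(\kappa+\delta)V_j\}.$$

Distinguishing $x\le e^{X_j}$ from $x>e^{X_j}$, we get $\gamma(x)\le e^{X_j}+x/L(X_j)$ for all $x\ge0$. We may therefore take $b_j=e^{X_j}$ and $a_j=\varepsilon_j^2/L(X_j)$. If $j$ lies in an $m$-cube $B$, then $V_j\ge\sum_{i\in B}\varepsilon_i^2$. Hence $\rho(\kappa+\delta)\sum_{j\in B}a_j\le1-\delta$, and $X$ is an envelope by Lemma 1.

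Finally, $V_0$ is chi-squared, so $Ee^{\theta V_0}<\infty$ for all $\theta<1/2$. Markov's inequality gives the tail bound. ∎

**Lemma 4.** *There are a finite set $S\subset\mathbb Z^d$ and a constant $c>0$ such that, for all large $t$, the events*
$$A_z(t)=\Big\{r_{z+S}(\varepsilon^2)\ge t,\ \min_{j\in z+S}\varepsilon_j^2\ge ct\Big\}$$
*have probability at least $c\,t^{-1/2}e^{-t/(2\kappa)}$.*

*Proof.* We first show that the supremum in (3) is attained. For $n\ge1$, let $\kappa_n$ be the maximum over probability vectors on $\Lambda_n$, so that $0<\kappa_1\le\kappa_n\uparrow\kappa$. A maximizer $\mathbf p$ satisfies the Lagrange condition $(\mathbf K\mathbf p)_i=\kappa_n$ on its support $S_n$. Summing over $i\in S_n$ shows that $S_n$ has at most $1/\{(1-\lambda)\kappa_1\}$ points.

Suppose that the diameters of the sets $S_n$ are unbounded. Along a subsequence, $S_n$ then splits into two non-empty parts whose distance tends to infinity. Let their masses be $\theta_n$ and $1-\theta_n$. By the Lagrange condition, each mass is at least $\kappa_1/\max k-o(1)$. But then $\kappa_n\le\kappa\{\theta_n^2+(1-\theta_n)^2\}+o(1)$ contradicts $\kappa_n\to\kappa$. So the diameters are bounded, and by translation invariance $\kappa=\kappa_n$ for some $n$.

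Let $\mathbf p$ be a maximizer in (3), with support $S$. Put $T=t/\kappa$ and $q_j=\sqrt{p_j}$, so that $q$ is a unit vector in $\mathbb R^S$. Consider error vectors $\varepsilon=\sqrt T\,q+\zeta$ on $S$ with
$$8\le\sqrt T\,\langle q,\zeta\rangle\le9,\qquad\|\zeta-\langle q,\zeta\rangle q\|\le1.$$
For large $t$, they satisfy $\|\zeta\|\le2$, $\min_j\varepsilon_j^2\ge ct$ and $\|\varepsilon\|^2\le T+22$. This region has volume $cT^{-1/2}$, so its probability is at least $cT^{-1/2}e^{-T/2}$.

Since $(1+x)^{-2}\le1-2x+4x^2$ for small $|x|$, we have on this region
$$\sum_{j\in S}\frac{p_j^2}{\varepsilon_j^2}\le\frac1T\Big(1-\frac{2\langle q,\zeta\rangle}{\sqrt T}+\frac{4\|\zeta\|^2}{T}\Big)\le\frac1T.$$
The Rayleigh quotient of the vector $(p_j/|\varepsilon_j|)_{j\in S}$ now gives $r_S(\varepsilon^2)\ge\kappa T=t$. ∎

For each $j$, fix a shortest nearest-neighbour path $\pi_j$ from $j$ to $0$. With $\log^-x=\max(0,-\log x)$, let
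$$G_n=\Big\{\sum_{i\in\pi_j}\log^-\varepsilon_i^2\le C_1n\ \text{ for all }|j|\le n\Big\}.$$
Markov's inequality gives $P(G_n^c)\le(2n+1)^d(1+E|\varepsilon_0|^{-1/2})^{n+1}e^{-C_1n/4}$. We fix $C_1$ so large that $P(G_n^c)\le e^{-n}$ for all $n\ge1$.

**Lemma 5.** *Let $\gamma(x)\ge x/L(\log x)$ for all large $x$. For all $u$ above a non-random level, every solution on $\mathbb Z^d$ has the following properties.*

*a) On $A_z(L(u)/\rho)$, there is a $j\in z+S$ with $Y_j^2>e^u$.*

*b) Suppose that*
$$n\Big\{C_1+\log\frac{L(u)}{\rho w_*}\Big\}\le\frac u2. \tag{8}$$
*If $G_n$ occurs and $Y_j^2>e^u$ for some $|j|\le n$, then $Y_0^2\ge e^{u/2}$.*

*Proof.* a) Substitute (1) repeatedly into its last term and drop the non-negative remainder. This gives $h_i\ge\alpha+\rho\sum_jk(j-i)\gamma(Y_j^2)$. With $g=\min_{j\in z+S}\gamma(Y_j^2)/Y_j^2$, it follows that
$$h_i>\rho g\sum_{j\in z+S}k(j-i)\,\varepsilon_j^2h_j,\qquad i\in z+S.$$
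Hence $\rho g\,r_{z+S}(\varepsilon^2)<1$, and so $g<1/L(u)$. At a minimizing site, $Y_j^2\ge\alpha cL(u)/\rho$, so the bound on $\gamma$ applies when $u$ is large. It yields $L(\log Y_j^2)>L(u)$, and therefore $\log Y_j^2>u$.

b) Let $|i-l|=1$ and $\log Y_l^2\ge y$ for some $y\in[u/2,u]$. By (4) and the monotonicity of $\gamma$ and $L$, we have $Y_i^2\ge\rho w_*\varepsilon_i^2e^y/L(u)$. Thus
$$\log Y_i^2\ge y-\log\frac{L(u)}{\rho w_*}-\log^-\varepsilon_i^2.$$
Apply this along $\pi_j$, starting from $y=u$. For large $u$ each loss is non-negative, and by (8) the total loss is at most $u/2$. ∎

**Proof of Theorem 3.** a) There is a $\rho_1\in(0,\rho_c)$ such that Lemma 3 applies with $L(u)=(\rho/\rho_1)\log u$. Since $1/(2\kappa\rho_1)>d$, we obtain an envelope with a finite moment of some order $p>d$. All claims follow from Lemma 2.

b) Lemma 5 applies with $L(u)=2d\kappa\rho\log u$. Let $z$ run through a sublattice $N\mathbb Z^d$ for which the sets $z+S$ are disjoint. For large $|z|$, put
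$$u_z=|z|(\log|z|)^{1/(2d)}.$$
The events $A_z(L(u_z)/\rho)$ are independent. By Lemma 4, their probabilities are at least
$$c\,(\log u_z)^{-1/2}u_z^{-d}\ge\frac{c}{|z|^d\log|z|}.$$
The sum over $z$ diverges, so almost surely infinitely many of these events occur. Almost surely, $G_n$ also occurs for all large $n$.

Condition (8) holds for $n=2|z|$ and $u=u_z$ when $|z|$ is large, because its left side is $O(|z|\log\log|z|)$. By Lemma 5, any solution would satisfy $Y_0^2\ge e^{u_z/2}$ for infinitely many $z$. Hence there is no solution.

In particular, $F_j=\infty$ for some $j$. Since $\gamma$ is unbounded and no error vanishes, the iterates defining $F$ also diverge at the neighbours of $j$, and hence everywhere. Thus $F_i^{\Lambda_n}\uparrow F_i=\infty$ for all $i$. ∎

**Proof of Theorem 4.** In both cases, the process is well-defined by Theorem 3a). We have
$$P\big(Y_0^2>x\log^2x\big)\le P(h_0>x)+P(\varepsilon_0^2>\log^2x),$$
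and the last term decays faster than every power of $x$. It therefore suffices to prove the upper bounds for $h_0$ and the lower bounds for $Y_0^2$. Put $L_0(u)=\log u$ in case a) and $L_0(u)=u$ in case b).

*Upper bounds.* Let $0<\beta<\tau$. In case a), where $\tau>d$, take $\beta>d$. Lemma 3, applied with $L=(1-\delta)L_0$ and small $\delta$, gives an envelope with $P(X_0>u)\le Ce^{-\beta L_0(u)}$ for all large $u$. By (6),
$$P(\log h_0>C_0+u)\le\sum_jP(X_0>u+\mu|j|).$$
The right side is $O(u^{d-\beta})$ in case a) and $O(e^{-\beta u})$ in case b). Now let $\beta\uparrow\tau$.

*Lower bounds.* Let $\delta\in(0,1)$ and $L=(1+\delta)L_0$, so that Lemma 5 applies. For large $u$, Lemma 4 gives
$$P\big(A_z(L(u)/\rho)\big)\ge e^{-(1+2\delta)\tau L_0(u)}.$$
In case b), Lemma 5a), stationarity and a union bound over $S$ yield $P(Y_0^2>e^u)\ge c\,e^{-(1+2\delta)\tau u}$.

In case a), put $n=\lfloor u^{1-\delta}\rfloor$, so that (8) holds for large $u$. The ball $\{|j|\le n\}$ contains at least $cn^d$ disjoint translates of $S$. The corresponding events are independent, and $n^du^{-(1+2\delta)\tau}\le1$. Hence at least one of them occurs with probability at least $cn^du^{-(1+2\delta)\tau}$. By Lemma 5,
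$$P\big(Y_0^2\ge e^{u/2}\big)\ge c\,u^{d(1-\delta)-(1+2\delta)\tau}-e^{-n}.$$
Letting $\delta\downarrow0$ completes the proof in both cases. ∎
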